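\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\ATLo}{\ensuremath{\mathsf{ATL}_{\mathrm{orig}}}}
\newcommand{\ATLs}{\ensuremath{\mathsf{ATL}^*}}
\newcommand{\EATL}{\ensuremath{\mathsf{EATL}}}
\newcommand{\AMC}{\ensuremath{\mathsf{AMC}}}
\newcommand{\CTL}{\ensuremath{\mathsf{CTL}}}
\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Med}{\mathsf{Med}}
\newcommand{\go}{\mathit{go}}
\newcommand{\win}{\mathit{win}}
\newcommand{\X}{\mathbf X}
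\newcommand{\G}{\mathbf G}
\newcommand{\F}{\mathbf F}
\newcommand{\All}{\mathbf A}
\newcommand{\Ex}{\mathbf E}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\W}{\mathbin{\mathbf W}}
\newcommand{\str}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nx}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{On Deciding Expressibility in \ATL{} and \ATLs{}\\ for Formulas without Path Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a strategic property can be written in \ATL{} or in \ATLs. The property is given by a formula of \ATLs{} or of the alternating-time $\mu$-calculus (\AMC) without path quantifiers: it mentions neither the empty coalition nor the coalition of all agents. The number of agents is arbitrary, and equivalence is taken over all concurrent game structures with perfect information.

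We prove that expressibility of such a formula is decidable for \ATL, for \ATL{} without ``Release'', for \EATL{} and for \ATLs. The proof rests on a subformula property: if a translation exists, then one can be assembled from the fixpoint closure of the input. We derive explicit descriptions of the $\omega$-regular objectives that the first three logics can express for such coalitions. We then turn to complexity. For \AMC{} inputs without path quantifiers, expressibility in \ATL{} is \EXP-complete when the number of agents is not fixed.
\end{abstract}

\section{Introduction}

\subsection*{Expressibility.}
Temporal logics trade expressive power for cheap verification. Given a specification in a rich logic, one therefore wants to know whether it can be rewritten in a simpler one. On words this question is well understood: for instance, it is decidable whether an $\omega$-regular language is definable in \LTL~\cite{DG08}. Far less is known in branching time. Even deciding whether an \LTL{} formula has a \CTL{} equivalent is listed as a long-standing open problem in~\cite{BDM26}.

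\subsection*{Alternating-time logics.}
Alur, Henzinger and Kupferman~\cite{AHK02} introduced three logics of increasing power for multi-agent systems: \ATL, \ATLs{} and \AMC. The choice among them matters, since on explicit structures model checking is polynomial for \ATL{} and $2\EXP$-complete for \ATLs.

Laroussinie, Markey and Oreiby~\cite{LMO08} showed that intuitions from \CTL{} are unreliable here. The original logic \ATLo, built on Next, Always and Until, cannot express the dual of Until. They added this modality, and also separated the resulting logic from its extension \EATL{} by ``infinitely often'' and ``eventually always''. This gives the chain
\[
\ATLo\;<\;\ATL\;<\;\EATL\;\le\;\ATLs\;<\;\AMC .
\]
Their arguments deal with particular formulas. We ask for an algorithm that finds the place of a given formula in this chain.

\subsection*{Path quantifiers.}
The quantifiers $\str{\emptyset}$ and $\str{\Agt}$, where $\Agt$ is the set of all agents, involve no interaction between players. They are the path quantifiers $\All$ and $\Ex$, and with them our question contains the problem about \CTL{} recalled above. We call a formula \emph{proper} if it uses neither. A proper formula may nest and combine all other coalitions freely.

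\subsection*{Our contributions.}
Our results concern proper inputs, over concurrent game structures with perfect information. The translations we look for may use all coalitions.
\begin{itemize}
\item It is decidable whether a proper \AMC{} or \ATLs{} formula is expressible in \ATLo, in \ATL, in \EATL, or in \ATLs{} (Theorem~\ref{th-dec}).
\item These four logics have a subformula property (Theorem~\ref{th-sub}). If a proper \AMC{} formula $\varphi$ has a translation, it has one with at most $2|\varphi|$ distinct quantified subformulas, each equivalent to a formula in the closure of $\varphi$.
\item For proper \AMC{} inputs, expressibility in \ATL{} and in \ATLo{} is \EXP-complete when the agents are part of the input (Theorem~\ref{th-exp}). For a fixed number of agents and guarded inputs, an \ATL{} translation, if there is one, can be chosen of polynomial DAG-size (Proposition~\ref{pr-size}).
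\item For $\emptyset\ne A\ne\Agt$, we describe exactly the $\omega$-regular objectives $L$ such that $\str A L$ is expressible in \ATLo, \ATL{} or \EATL{} (Theorem~\ref{th-obj}). The inexpressibility of Release in \ATLo~\cite{LMO08} is one instance.
\end{itemize}

The main observation is that the powers of the coalitions other than $\emptyset$ and $\Agt$ can be changed one at a time. Given two equivalent formulas, a change that only one of them can see is harmless to both. We use this to remove from a translation everything that does not already occur in the input.

\subsection*{Related works.}
Besides~\cite{AHK02,LMO08}, the closest work on these logics is~\cite{HRS02}, which translates $\ATL^+$ into \ATL{} and approximates \ATLs{} formulas in \ATL. We know of no earlier decision procedure for expressibility in \ATL{} or \ATLs.

In branching time, one can decide whether an \LTL{} formula is expressible in universal \CTL~\cite{Mai00,Boj08} or in \CTL{} with past~\cite{BDM26}. One can also decide whether a regular tree language is recognized by a game automaton~\cite{FMS16}, and whether two such languages are separated by one~\cite{CS21}. A game automaton evaluates a single game, whereas our main difficulty is the nesting of games. That game modalities can be easier than relational ones was observed for satisfiability in~\cite{HS20}.

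We use the effectivity functions of~\cite{Pau02}. Our supports are a form of syntactic congruence, named by analogy with nominal sets~\cite{GP02}. The argument for Lemma~\ref{le-path} is familiar from convex geometries~\cite{EJ85}.

\subsection*{Plan of the paper.}
Section~\ref{s-def} fixes the models and the logics. Section~\ref{s-sup} introduces supports. Section~\ref{s-expr} proves the subformula property and applies it to objectives. Section~\ref{s-cplx} gives the algorithms and the lower bound.

\section{Definitions}\label{s-def}

\subsection{Concurrent game structures and steps}

Fix a finite set $\Agt$ of at least two agents and a finite set $\AP$ of propositions, and let $\Sigma=2^{\AP}$. A coalition $A\subseteq\Agt$ is \emph{proper} if $\emptyset\ne A\ne\Agt$.

A \emph{concurrent game structure} (CGS) has finitely many locations, labeled in $\Sigma$. In each location every agent picks one of finitely many moves, and these moves determine the next location. We mostly retain only what the proper coalitions can force.

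\begin{definition}
A \emph{step} over a finite nonempty set $S$ assigns to each proper coalition $A$ a family $e(A)\subseteq 2^S$ such that:
\begin{itemize}
\item[(S1)] $e(A)$ is closed under supersets, $S\in e(A)$ and $\emptyset\notin e(A)$;
\item[(S2)] if $D,D'$ are disjoint, $X\in e(D)$ and $Y\in e(D')$, then $X\cap Y\ne\emptyset$, and $X\cap Y\in e(D\cup D')$ whenever $D\cup D'$ is proper.
\end{itemize}
A \emph{model} is a finite nonempty set $S$ of locations, each $s\in S$ having a label $\sigma_s\in\Sigma$ and a step $e_s$ over $S$.
\end{definition}

A CGS induces a model: $X\in e_s(A)$ iff $A$ has a joint move in $s$ that forces the next location into $X$.

For the converse we use Pauly's theorem~\cite{Pau02,GJT13}. Let $S$ be finite, and let $(E(A))_{A\subseteq\Agt}$ be families satisfying (S1). Suppose that $X\cap Y\in E(D\cup D')$ for all disjoint $D,D'$ and all $X\in E(D)$, $Y\in E(D')$, and that $S\setminus X\notin E(\emptyset)$ implies $X\in E(\Agt)$. Then $E$ gives the sets that the coalitions can force in some finite one-shot game with outcomes in $S$. A step completed by $E(\emptyset)=\{S\}$ and $E(\Agt)=2^S\setminus\{\emptyset\}$ meets these conditions. Hence:

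\begin{lemma}\label{le-pauly}
Every step over $S$ is induced by a finite one-shot game whose set of possible outcomes is exactly $S$.
\end{lemma}

The \emph{image} of a step $e$ under $g\colon S\to S'$ is the step $A\mapsto\{X\subseteq S'\mid g^{-1}(X)\in e(A)\}$. In particular, we regard a step over $S$ as a step over any larger set. A \emph{morphism} of models is a map $g$ that preserves labels and sends each $e_s$ to $e_{g(s)}$.

\subsection{The logics}

We write $\nx A$ for $\str A\X$, and $[A]$ for $\neg\nx A\neg$. The formulas of \AMC{} are given by
\[
\varphi::=\top\mid P\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid\nx A\varphi\mid\mu Z.\varphi ,
\]
where $P\in\AP$ and bound variables occur positively. Inputs have no free variable. The \emph{closure} of $\varphi$ consists of its subformulas, with free variables repeatedly replaced by the fixpoint formulas that bind them.

A formula is \emph{proper} if all its coalitions are. Proper formulas can be interpreted on models, with $s\models\nx A\varphi$ iff $\sem\varphi\in e_s(A)$, and morphisms preserve their truth. By Lemma~\ref{le-pauly}, two proper formulas are equivalent on CGSs iff they are equivalent on models.

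The formulas of \ATLs{} are Boolean combinations of propositions and of formulas $\str A\psi$, where $\psi$ is an \LTL{} formula over \ATLs{} formulas, called its \emph{arguments}. Strategies have perfect recall. The fragments studied in~\cite{LMO08} restrict $\psi$ to a single operator applied to its arguments:
\[
\ATLo:\ \X,\U,\G;\qquad \ATL:\ \X,\U,\W;\qquad \EATL:\ \X,\U,\W,\G\F,\F\G .
\]
Here $\W$ is weak until, which is interdefinable with Release. A formula is \emph{expressible} in a logic if it is equivalent, on all CGSs over $\Agt$, to a formula of that logic.

We also use $\str A K$, where $K$ is any $\omega$-regular language whose letters record the truth values of finitely many formulas. For proper $A$, it says that $A$ wins the following game. In location $s$, the coalition picks $X\in e_s(A)$ and its opponent picks the next location in $X$. The coalition wins if the resulting word is in $K$. This game is determined. It is expressed in \AMC{} by a computable fixpoint formula that applies only the modality $\nx A$~\cite{AHK02,AHM01}. So proper \ATLs{} formulas translate into proper \AMC{} formulas.

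The \emph{residuals} of $K$ are the finitely many languages $u^{-1}K=\{w\mid uw\in K\}$. In a location with letter $a$,
\begin{equation}\label{eq-res}
\str A K\quad\text{holds iff}\quad\nx A\str A(a^{-1}K)\quad\text{holds.}
\end{equation}
We will also need the following implication:
\begin{equation}\label{eq-G}
\text{if }\ \theta\equiv\str A(\chi\W\chi')\ \text{ and }\ \theta\models\nx A\theta,\ \text{ then }\ \theta\equiv\str A\G(\chi\vee\chi').
\end{equation}
Indeed $A$ can then keep $\theta$, and so $\chi\vee\chi'$, true forever. Conversely $\G(\chi\vee\chi')$ implies $\chi\W\chi'$.

Finally, \AMC{} has the finite-model property, and its satisfiability problem is in \EXP{} with the agents as part of the input~\cite{SF06}.

\subsection{Removing path quantifiers from translations}

\begin{lemma}\label{le-proper}
Let $\mathcal L$ be one of \ATLo, \ATL, \EATL, \ATLs. A proper formula $\varphi$ that is expressible in $\mathcal L$ is equivalent to a proper formula of $\mathcal L$.
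\end{lemma}

\begin{proof}
Let $\varphi\equiv\chi\in\mathcal L$. A \emph{variant} of $\chi$ is obtained by replacing, from the inside out, each subformula $\str\emptyset\psi$ or $\str\Agt\psi$ with a Boolean function of its arguments. There are finitely many variants, and they are proper formulas of $\mathcal L$.

Suppose that each variant differs from $\varphi$ in some model, and take the disjoint union of these models. By Lemma~\ref{le-pauly}, it is induced by a CGS in which every location is a successor of every location. In that CGS the possible continuations of a path are the same everywhere. So the truth of $\str\emptyset\psi$ or $\str\Agt\psi$ depends only on the current values of its arguments. Thus some variant agrees with $\chi$, and hence with $\varphi$, on the whole union. This is a contradiction.
\end{proof}

Until Section~\ref{s-cplx}, all formulas in the proofs are proper.

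\section{Supports}\label{s-sup}

\subsection{Operations on steps}

Let $e,\alpha,\beta$ be steps over the same set. For a nonempty coalition $A$, define
\[
(\alpha\sqcup_A\beta)(D)=
\begin{cases}
\alpha(D)\cup\beta(D)&\text{if }A\subseteq D,\\
\alpha(D)\cap\beta(D)&\text{otherwise.}
\end{cases}
\]
For $A=\Agt$ this is componentwise intersection, which we write $\alpha\sqcap\beta$. For proper $A$, let $\Med_A(e,\alpha,\beta)$ agree with $\alpha\sqcup_A\beta$ on all $D\ne A$, and let its $A$-component be
\[
\bigl(\alpha(A)\cap\beta(A)\bigr)\cup\bigl(e(A)\cap(\alpha(A)\cup\beta(A))\bigr).
\]

\begin{lemma}
$\alpha\sqcup_A\beta$ and $\Med_A(e,\alpha,\beta)$ are steps.
\end{lemma}

\begin{proof}
(S1) is clear. For (S2), let $X$ and $Y$ lie in the components of disjoint coalitions $D$ and $D'$. We may assume $A\not\subseteq D'$, so that $Y\in\alpha(D')\cap\beta(D')$. The set $X$ lies in $\alpha(D)$ or in $\beta(D)$, so $X\cap Y\ne\emptyset$. Let $D\cup D'$ be proper. Then $X\cap Y$ lies in $\alpha(D\cup D')$ or in $\beta(D\cup D')$. This suffices if $A\subseteq D$, because then $A\subsetneq D\cup D'$. If $A\not\subseteq D$, then $X\in\alpha(D)\cap\beta(D)$, so $X\cap Y$ lies in both.
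\end{proof}

\subsection{Atoms and types}

An \emph{atom} is a formula $\nx A\theta$, and $\theta$ is its \emph{body}. We identify atoms that have the same coalition and equivalent bodies. Sets of atoms are always finite.

The \emph{$\Gamma$-type} of a step $e$ over a model is $\{\nx A\theta\in\Gamma\mid\sem\theta\in e(A)\}$. The type of a location is the type of its step. Every type occurs with every label, since we may add a fresh location with a given step and label.

The operations above act on types atom by atom. In particular, an atom on which $\alpha$ and $\beta$ agree keeps that value in $\alpha\sqcup_A\beta$ and in $\Med_A(e,\alpha,\beta)$. An atom of coalition $A$ on which they disagree has the same value in $\Med_A(e,\alpha,\beta)$ as in $e$.

A model is \emph{rich} for $\Gamma$ if every satisfiable Boolean combination of the atoms of $\Gamma$ and their bodies holds somewhere in it. Any model can be made rich by a disjoint union.

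\begin{lemma}\label{le-path}
Any two steps $e,f$ over a model rich for $\Gamma$ are joined by a sequence of steps in which each change affects at most one atom of $\Gamma$, and each atom is affected at most once.
\end{lemma}

\begin{proof}
It suffices to descend from $e$ to $e\sqcap f$ and then ascend to $f$. So assume that $f$ is componentwise included in $e$, and $f\ne e$. Take $A$ minimal with $e(A)\ne f(A)$, and $X$ minimal in $e(A)\setminus f(A)$. Delete $X$ from $e(A)$.

The result is a step. Indeed $X\ne S$. No proper subset of $X$ is in $e(A)$, since it would be in $f(A)$, and then so would $X$. If $A$ is the disjoint union of $D$ and $D'$, and $X=Y\cap Y'$ with $Y\in e(D)=f(D)$ and $Y'\in e(D')=f(D')$, then again $X\in f(A)$, which is impossible.

By richness, at most one atom of coalition $A$ has a body with extension $X$. We repeat the deletion until we reach $f$.
\end{proof}

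Thus any two types are joined by a path of single \emph{flips}, which flips once each atom on which they differ and flips no other atom.

\begin{remark}
This fails for path quantifiers. No change makes $\All\X(p\wedge q)$ false while keeping $\All\X p$ and $\All\X q$ true.
\end{remark}

\subsection{Contexts and supports}

\begin{definition}
A \emph{context} consists of a model $\mathcal B$, its \emph{base}, and of finitely many labeled \emph{new} locations. Each new location has a term, built with the operations $\sqcup_A$ and $\Med_A$ from
\begin{itemize}
\item \emph{fixed steps} over the set of all locations, and
\item \emph{parameters}, which are variables ranging over the steps over $\mathcal B$.
\end{itemize}
A valuation of the parameters turns the context into a model.

A set $\Gamma$ of atoms \emph{supports} $\varphi$ if, in every context, the truth of $\varphi$ at each location depends only on the $\Gamma$-types of the parameters. It is \emph{closed} if it supports the bodies of all its atoms.
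\end{definition}

The new locations may form cycles, so a parameter may be consulted infinitely often along a play. A closed set also supports its own atoms, because the value of an atom at a new location is computed from the extension of its body and from its values in the parameters.

Each component of a term is built with unions and intersections. In the game for $\str AK$, and in the evaluation game of an \AMC{} formula, we may therefore let the players first \emph{resolve the term}. The coalition chooses at unions and its opponent at intersections, and they then play the fixed step or parameter that they reach. This leaves the one-step operators unchanged, and hence also the winners.

We write $\At(\varphi)$ for the set of atoms in the closure of $\varphi$. For an $\omega$-regular language $K$ over $\Sigma\times2^\Gamma$, whose letters are read as a label and a $\Gamma$-type, let
\[
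\Gamma[A,K]=\Gamma\cup\{\nx A\str A(u^{-1}K)\mid u\text{ a nonempty word}\}.
\]

\begin{lemma}\label{le-sup}\leavevmode
\begin{enumerate}
\item[(a)] If $\Gamma$ supports $\varphi$, then $\varphi$ is equivalent to a Boolean combination of $\AP\cup\Gamma$.
\item[(b)] $\At(\varphi)$ is closed and supports $\varphi$.
\item[(c)] If $\Gamma$ is closed, then $\Gamma[A,K]$ is closed and supports $\str AK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put two locations with the same label and $\Gamma$-type in one base. Add a new location with that label, whose term is a single parameter. Setting the parameter to the step of either location makes the new location a copy of it. So the two locations agree on $\varphi$.

(b) Consider the evaluation game of a formula in the closure. When the players reach a parameter while evaluating $\nx A\theta$, the play enters the base and stays there. We may stop it at this point, the winner being given by the value of $\nx A\theta$ in the parameter. The stopped game depends only on the $\At(\varphi)$-types of the parameters.

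(c) Since $\Gamma$ is closed, the letters of all locations depend only on the $\Gamma$-types of the parameters. In the game for $K$, or for one of its residuals, stop the play when it reaches a parameter. If the current residual is $K'$, the winner is given by the value of $\nx A\str AK'$ in that parameter.
\end{proof}

\begin{proposition}\label{pr-cap}
If $\Gamma$ and $\Delta$ support $\varphi$, then so does $\Gamma\cap\Delta$. In particular, the intersection of two closed sets is closed.
\end{proposition}

\begin{proof}
Take a context and two valuations with the same $(\Gamma\cap\Delta)$-types. We may assume that the base is rich for $\Gamma\cup\Delta$. Move from one valuation to the other by Lemma~\ref{le-path}, one parameter at a time. Each change affects at most one atom, and that atom is not in $\Gamma\cap\Delta$. So it preserves all $\Gamma$-types or all $\Delta$-types of the parameters. In both cases it preserves the truth of $\varphi$.
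\end{proof}

\section{Expressiveness}\label{s-expr}

\subsection{Removing the auxiliary atoms from one modality}\label{s-one}

Let $\Delta$ and $\Gamma$ be closed sets. In the application, $\Delta$ comes from the input and $\Gamma$ from the inner subformulas of a translation. Let $\str AK$ be a further modality, with $K$ an $\omega$-regular language over $\Sigma\times2^\Gamma$. Put
\[
\Gamma'=\Gamma[A,K],\qquad C=\Gamma\cap\Delta,\qquad C'=\Gamma'\cap\Delta,\qquad H=C'\setminus C .
\]
The sets $\Gamma'$, $C$ and $C'$ are closed, and $H\cap\Gamma=\emptyset$. For $z\in H$, write $z=\nx A\theta_z$ and fix a residual $K_z$ of $K$ with $\theta_z\equiv\str AK_z$. Our goal is to express $\theta_z$ by an objective that reads only labels and $C$-types.

In this subsection, ``type'' means $\Gamma'$-type. For a $C$-type $c$, let $F_c$ be the set of types $u$ with $u\cap C=c$. Define $F_t$ in the same way for a $\Gamma$-type $t$. These sets are closed under $\sqcap$ and $\sqcup_A$, and they contain the paths of flips between their members. For a fixed label, the truth of $\theta_z$ is a function of the type $u$, and in fact of $u\cap C'$.

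\begin{lemma}\label{le-det}
Let $z\in H$ and $\sigma\in\Sigma$, and let $c$ be a $C$-type.
\begin{enumerate}
\item[(a)] For the label $\sigma$, the function $\theta_z$ on $F_c$ is either constant or equal to a unique atom $z'\in H$ that is not constant on $F_c$.
\item[(b)] In the second case, let $t$ be a $\Gamma$-type with $t\cap C=c$ such that $z'$ is not constant on $F_t$. If $K'$ is a residual of $K$ with $\str AK'\equiv\theta_z$, then $\str A((\sigma,t)^{-1}K')\equiv\theta_{z'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call a flip inside $F_c$ \emph{active} if it changes $\theta_z$. An active flip changes an atom $z'$ of $H$, so it stays inside one set $F_t$. By~\eqref{eq-res}, $\theta_z$ coincides on $F_t$ with a single atom. That atom must be $z'$.

We claim that if one flip of $z'$ in $F_c$ is active, then all are. Consider two flips of $z'$ whose lower ends differ in a single atom $y$. If $y\notin C'$, then $\theta_z$ has the same values on both flips. If $y\in H$, both flips lie in the same $F_t$. In either case, both are active or neither is.

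Now take any two flips of $z'$, with lower ends $u$ and $v$. Descend by flips from $u\cup\{z'\}$ to the type $(u\cap v)\cup\{z'\}$. For each type $w$ on this path, $w\setminus\{z'\}=w\cap u$ is also a type. So the flip at $u$ is active iff the flip at $u\cap v$ is. The same holds for $v$, which proves the claim.

Suppose that two atoms $z',z''$ have active flips. The least type of $F_c$ contains neither of them. Some type of $F_c$ contains both, by closure under $\sqcup_A$. Along an ascending path from the first type to the second, $\theta_z$ rises twice and never falls. This is impossible.

Since $F_c$ is connected by flips, $\theta_z$ is constant if no flip is active. Otherwise it changes exactly at the flips of $z'$, and in the same direction, so it equals $z'$.

(b) By~\eqref{eq-res}, the atom $\nx A\str A((\sigma,t)^{-1}K')$ coincides with $z'$ on $F_t$. Since $F_t$ contains a flip of $z'$, the two atoms are the same.
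\end{proof}

Let $\tau(z,\sigma,c)\in\{\top,\bot\}\cup H$ be the constant or the atom given by (a). We view $\tau$ as a deterministic automaton that reads letters $(\sigma,c)$ and halts in $\top$ or $\bot$.

Call a context with a valuation \emph{tagged} if each new location $n$ has parameters of its own and a tag $z_n\in H$, with two properties:
\begin{itemize}
\item $z'_n:=\tau(z_n,\sigma_n,c_n)$ belongs to $H$, where $c_n$ is the $C$-type of $n$;
\item the fixed steps of $n$ are steps over the base together with the locations tagged $z'_n$.
\end{itemize}

\begin{lemma}\label{le-inv}
In a tagged context, replace each parameter of each new location $n$ by a step that agrees with it on $C\cup\{z'_n\}$. Then every $n$ keeps its $C$-type and its value of $\theta_{z_n}$.
\end{lemma}

\begin{proof}
The $C$-types are kept because $C$ is closed. Make the base rich for $\Gamma'$. By Lemma~\ref{le-path}, it suffices to treat one change, in a parameter of one location $n_0$, that affects at most one atom and no atom of $C\cup\{z'_{n_0}\}$. If it affects no atom of $C'$, we are done, since $C'$ supports every $\theta_z$. Otherwise the affected atom is in $H$, and so outside $\Gamma$. As $\Gamma$ is closed, every location $n$ keeps its $\Gamma$-type $t_n$.

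Call $n$ \emph{settled} if $z'_n$ is constant on $F_{t_n}$. That constant is then the value of $\theta_{z_n}$ at $n$, before and after the change.

Consider the game for $K_{z_n}$ from any new location $n$, with terms resolved. Stop it at settled locations, at parameters and in the base, giving each stopping position its actual winner. By Lemma~\ref{le-det}(b) and induction, whenever this game enters a new location $n'$, the current residual $K'$ satisfies $\str AK'\equiv\theta_{z_{n'}}$. Moreover, if it reaches a parameter of $n'$, the winner is the value of $z'_{n'}$ in that parameter. So no stopping position changes its winner, and the stopped game is the same before and after the change.
\end{proof}

We now choose extremal values for the parameters. Let $\odot_\top$ be $\sqcap$, and let $\odot_\bot$ be $\sqcup_A$. Both operations are associative, commutative and idempotent. Let $b\in\{\top,\bot\}$, and let $z'\in H$ be non-constant on $F_c$. Define $m_b(c,z')$ as the $\odot_b$-product of all types in $F_c$ in which $z'$ has value $b$. This product is again such a type.

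\begin{lemma}\label{le-ext}
Let $m=m_b(c,z')$.
\begin{enumerate}
\item[(a)] If $u\in F_c$ gives $z'$ the value $b$ and $u\odot_bm=u$, then $u=m$.
\item[(b)] Flipping $z'$ in $m$ yields a type.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The type $u$ is a factor of $m$, so $u\odot_bm=m$.

(b) Take $v\in F_c$ in which $z'$ has the value opposite to $b$. Since $z'$ has coalition $A$, it also has this opposite value in $m\odot_bv$. Every type $u$ on a path of flips from $m$ to $m\odot_bv$ agrees on each atom with one of the two ends, so $u\odot_bm=u$. By (a), the first flip of the path must change $z'$.
\end{proof}

For $z\in H$ and $b\in\{\top,\bot\}$, we define an $\omega$-regular language $L_z^b$. Given $w=(\sigma_0,c_0)(\sigma_1,c_1)\cdots$, run $\tau$ from $z_0=z$, with $z_{j+1}=\tau(z_j,\sigma_j,c_j)$. If the run halts, then $w\in L^b_z$ iff it halts in $\top$. If it never halts, then $w\in L_z^b$ iff
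\begin{equation}\label{eq-lift}
\bigl(\sigma_j,\ m_b(c_j,z_{j+1})\cap\Gamma\bigr)_{j\ge0}\ \in\ K_z .
\end{equation}
By Lemmas~\ref{le-ext}(b) and~\ref{le-det}(b), as long as the run has not halted:
\begin{equation}\label{eq-track}
\text{the residual $K'$ of $K_z$ after $j$ letters of the word in~\eqref{eq-lift} satisfies }\str AK'\equiv\theta_{z_j}.
\end{equation}

To compare the two languages, we turn words into models. Fix a base rich for $\Gamma'$. For each $c$, fix a step $\alpha_c$ whose type is the least in $F_c$, and a step $\beta_c$ whose type is the $\sqcup_A$-product of $F_c$. Every atom of $H$ that is non-constant on $F_c$ is false in $\alpha_c$ and true in $\beta_c$.

For an ultimately periodic $w$, the model $\mathcal M(w)$ has one new location for each position $j$ of a lasso for $w$. Its label is $\sigma_j$, and its step is
\[
\Med_A(\mathit{next}_j,\alpha_{c_j},\beta_{c_j}).
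\]
In the fixed step $\mathit{next}_j$, every coalition forces exactly the sets that contain the next position. The other two steps are the parameters of $j$. Location $j$ has $C$-type $c_j$.

\begin{lemma}\label{le-word}
An ultimately periodic word $w$ is in $L_z^b$ iff $\theta_z$ holds at position $0$ of $\mathcal M(w)$. Consequently $L_z^\top=L_z^\bot$.
\end{lemma}

\begin{proof}
If $z_{j+1}\in H$, then $\theta_{z_j}$ holds at $j$ iff $z_{j+1}$ holds at $j$, iff $\theta_{z_{j+1}}$ holds at $j+1$. This settles the case of a halting run.

Otherwise, unroll the lasso so that the run is a tagging. Lemma~\ref{le-inv} lets us replace the parameters of each $j$ by the two ends of the flip of $z_{j+1}$ at $m_b(c_j,z_{j+1})$. The new locations now spell the word in~\eqref{eq-lift}. By~\eqref{eq-track}, in the game for $K_z$ the two parameters at each position have different winners. So a player who deviates from the lasso loses, and $\theta_z$ holds iff~\eqref{eq-lift} does.

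Finally, $\omega$-regular languages with the same ultimately periodic words are equal.
\end{proof}

We write $L_z$ for this language.

\begin{proposition}\label{pr-one}
For every $z\in H$, we have $\theta_z\equiv\str AL_z$.
\end{proposition}

\begin{proof}
Fix a model $\mathcal S$ and $b\in\{\top,\bot\}$. We show that wherever $\theta_z$ has value $b$ in $\mathcal S$, so does $\str AL_z^b$. Let $c_s$ be the $C$-type of $s$. The claim is clear at $s$ if $\tau(z,\sigma_s,c_s)$ is a constant.

Take a rich base containing $\mathcal S$. Add a new location $(s,z)$, with label $\sigma_s$ and tag $z$, whenever $\theta_z$ has value $b$ at $s$ and $z'=\tau(z,\sigma_s,c_s)$ is in $H$. Its term is $\hat e\odot_b\gamma$, where $\gamma$ is a parameter. The fixed step $\hat e$ is the image of $e_s$ under the map that sends $s'$ to $(s',z')$ if that location exists, and to $s'$ otherwise.

First set $\gamma=e_s$. Collapsing each $(s,z)$ to $s$ is then a morphism onto the base. So $(s,z)$ has $C$-type $c_s$ and gives $\theta_z$ the value $b$, and the context is tagged.

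Now replace $\gamma$ by a step of type $m=m_b(c_s,z')$. By Lemma~\ref{le-inv}, the type $u$ of $(s,z)$ is still in $F_{c_s}$, and $\theta_z$ still has value $b$ there. Hence $z'$ has value $b$ in $u$. The form of the term gives $u\odot_bm=u$. By Lemma~\ref{le-ext}(a), we get $u=m$.

In this new model, the game for $K_z$ from $(s,z)$ is won by $A$ if $b=\top$, and by its opponent if $b=\bot$. In both cases the choice between $\hat e$ and $\gamma$ belongs to the loser. Restrict the winning strategy to the plays in which the loser always chooses $\hat e$. This gives the winner a strategy in $\mathcal S$ from $s$. It has two kinds of outcomes.
\begin{itemize}
\item The play stays among the new locations forever. Then the run of $\tau$ never halts, and the play spells the word in~\eqref{eq-lift}. So membership in $L_z^b$ has value $b$.
\item The play enters the base at a location $s'$, with the run of $\tau$ in a state $z'$. As the strategy is winning, \eqref{eq-track} shows that $\theta_{z'}$ has value $b$ at $s'$. Since $(s',z')$ is not a new location, $\tau(z',\sigma_{s'},c_{s'})$ is a constant. This constant is $b$, so the run halts in $b$.
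\end{itemize}
Thus $\str AL_z^b$ has value $b$ at $s$. We conclude by Lemma~\ref{le-word}.
\end{proof}

\subsection{The subformula property}

\begin{theorem}\label{th-sub}
Let $\mathcal L$ be one of \ATLo, \ATL, \EATL, \ATLs. Let $\varphi$ be a proper \AMC{} formula, and let $\Delta$ be a closed support of $\varphi$, for instance $\At(\varphi)$. Then $\varphi$ is expressible in $\mathcal L$ iff there are distinct atoms $y_1,\dots,y_r\in\Delta$, with $y_i=\nx{A_i}\theta_i$, such that:
\begin{enumerate}
\item $\varphi$ is equivalent to a Boolean combination of $\AP\cup\{y_1,\dots,y_r\}$;
\item each $\theta_i$ is equivalent to $\str{A_i}\psi_i$, for a path formula $\psi_i$ of $\mathcal L$ whose arguments are Boolean combinations of $\AP\cup\{y_1,\dots,y_{i-1}\}$.
\end{enumerate}
For the first three logics, the $\psi_i$ can be chosen without the operator $\X$.
\end{theorem}

\begin{proof}
The conditions yield a translation by substitution. Conversely, let $\varphi\equiv\chi\in\mathcal L$, with $\chi$ proper by Lemma~\ref{le-proper}. List the quantified subformulas of $\chi$ from the inside out, and let $\Gamma_0=\emptyset$. By Lemma~\ref{le-sup} and induction, the $j$-th one can be written $\str AK$ with $K$ over $\Sigma\times2^{\Gamma_{j-1}}$, and it is supported by the closed set $\Gamma_j=\Gamma_{j-1}[A,K]$.

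The last set $\Gamma_N$ supports $\varphi$. So does $\Gamma_N\cap\Delta$, by Proposition~\ref{pr-cap}. List $\Gamma_N\cap\Delta$ in order of first appearance in the sets $\Gamma_j$. Then condition~1 follows from Lemma~\ref{le-sup}(a).

For condition~2, let $z$ first appear in $\Gamma_j$, and apply Section~\ref{s-one} with $\Gamma=\Gamma_{j-1}$. All atoms of $C$ precede $z$. A Boolean combination $\xi$ can be written $\str A(\bot\U\xi)$, so we may assume that $\theta_z$ is neither valid nor unsatisfiable. We distinguish cases according to the form of $K$.

\medskip\noindent\emph{Next.}
Here $\theta_z$ is the argument of $\X$. Both $\Gamma$ and $\Delta$ support it, so it is a Boolean combination of $\AP\cup C$.

\medskip\noindent\emph{Until, weak until and always.}
Every residual of $K$ is empty, universal or equal to $K$. So $K_z=K$, and $\tau$ leads from $z$ to $z$, $\top$ or $\bot$. Let $\go$ be the set of letters leading to $z$, and $\win$ the set of letters leading to $\top$. If a run never halts, then by~\eqref{eq-track} the residual stays equal to $K$ along the word in~\eqref{eq-lift}. That word is therefore rejected for $\U$, and accepted for $\W$ and $\G$. So $L_z$ is $\go\U\win$ in the first case, and $\go\W\win$ in the other two. Proposition~\ref{pr-one} concludes, together with~\eqref{eq-G} in the case of $\G$.

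\medskip\noindent\emph{Infinitely often and eventually always.}
Let $K$ be $\mathbf O\,\xi$, with $\mathbf O\in\{\G\F,\F\G\}$. Then $\theta_z\equiv z$. We define a predicate $\xi^\circ$ on letters $(\sigma,c)$. If $z$ is constant on $F_c$, then $\xi^\circ$ has that value. Otherwise $\xi^\circ$ has the value of $\xi$ at $(\sigma,m_b(c,z)\cap\Gamma)$. This does not depend on $b$, by Lemma~\ref{le-word} applied to the word $(\sigma,c)^\omega$. We claim that $\theta_z\equiv\str A\mathbf O\,\xi^\circ$.

Repeat the construction of Proposition~\ref{pr-one}, now with a new location $(s,z)$ for \emph{every} $s$ where $\theta_z$ has value $b$, and with $z'=z$ throughout. Leave $\gamma=e_s$ when $z$ is constant on $F_{c_s}$. The other replacements preserve $C'$-types, so they preserve $\theta_z$ and the $C$-types of all locations. As before, a location whose parameter was replaced gets type $m_b(c_s,z)$. At the remaining new locations, $\xi^\circ$ has value $b$. So at every new location, if $\xi$ has value $b$ then so does $\xi^\circ$.

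Since $K$ is its only residual, the winner keeps $\theta_z$ at value $b$. So the plays that use only $\hat e$ stay among the new locations. As $\mathbf O$ is monotone, the winner's strategy also wins for $\mathbf O\,\xi^\circ$ in $\mathcal S$. This proves the claim.

\medskip\noindent\emph{Arbitrary \LTL{} formulas.}
By Proposition~\ref{pr-one}, it suffices to show that $L_z$ is definable in \LTL, or equivalently in first-order logic~\cite{DG08}. Residuals of \LTL{} languages are \LTL{} languages, so $\theta_z$ is equivalent to a proper \ATLs{} formula. By Lemma~\ref{le-word}, it is enough to prove the following: for each proper \ATLs{} formula, its truth at position $i$ of $\mathcal M(w)$ is a first-order property of $w$ and $i$.

We use induction. Boolean cases are clear, so consider $\str DK''$, where the letters read by $K''$ are already first-order definable. Since $K''$ is aperiodic, its residual after the factor between two given positions is first-order definable~\cite{DG08}. The winner at a parameter is determined by this residual and by the current letter of $w$.

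If $D\ne A$, the game stops at the parameters of position $i$. If $D=A$, it follows the word up to the first position where both parameters have the same winner, and that player wins. If there is no such position, the winner is given by membership in $K''$. All these conditions are first-order.
\end{proof}

With $\Delta=\At(\varphi)$, the resulting translation has at most $2|\varphi|$ distinct quantified subformulas. It uses only coalitions that occur in $\varphi$.

\subsection{The objectives that \ATL{} can express}

Let $L\subseteq\Sigma^\omega$ be $\omega$-regular. Its \emph{residual graph} has an edge from each residual $K$ to each $\sigma^{-1}K$. Let $\Sigma_K=\{\sigma\mid\sigma^{-1}K=K\}$. Call $K$ \emph{rejecting} if $K\cap\Sigma_K^\omega=\emptyset$, and \emph{accepting} if $\emptyset\ne\Sigma_K^\omega\subseteq K$.

\begin{theorem}\label{th-obj}
Let $A$ be a proper coalition. If the residual graph of $L$ has a cycle through two distinct residuals, then $\str AL$ is not expressible in \EATL. Otherwise $\str AL$ is expressible:
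\begin{itemize}
\item in \ATL{} iff every residual is rejecting or accepting;
\item in \ATLo{} iff, in addition, every accepting residual $K$ satisfies $\sigma^{-1}K\subseteq K$ for all $\sigma\in\Sigma$;
\item in \EATL{} iff every residual is rejecting, accepting, or of the form $\G\F B$ or $\F\G B$ with $B\subseteq\Sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\theta_K=\str AK$ and $z_K=\nx A\theta_K$.

For sufficiency we use induction along the residual graph. Let
\[
\mathit{exit}_K=\bigvee_{\sigma\notin\Sigma_K}\bigl(\sigma\wedge z_{\sigma^{-1}K}\bigr).
\]
Then $\theta_K$ is equivalent to $\str A(\Sigma_K\U\mathit{exit}_K)$ if $K$ is rejecting, and to $\str A(\Sigma_K\W\mathit{exit}_K)$ if $K$ is accepting. The additional condition for \ATLo{} gives $\theta_K\models z_K$, so~\eqref{eq-G} applies. The remaining residuals allowed for \EATL{} are modalities of that logic.

For necessity, apply Theorem~\ref{th-sub} with $\Delta=\emptyset[A,L]$. Call a residual \emph{trivial} if it is empty or universal. Trivial residuals are sinks of the graph and meet all the conditions. Evaluating on lassos shows that distinct residuals give distinct atoms, and that $z_K$ takes both values when $K$ is nontrivial. In that case two $\Delta$-types differ in $z_K$ alone, by Lemma~\ref{le-path}.

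By~\eqref{eq-res}, any Boolean expression of $\theta_K$ over $\AP\cup\Delta$ must therefore mention $z_{\sigma^{-1}K}$ whenever $\sigma^{-1}K$ is nontrivial. Unfolding $\psi_i$ once expresses $\theta_i$ over $\AP\cup\{y_1,\dots,y_i\}$. So every nontrivial residual by a nonempty word corresponds to some $y_i$, and the index $i$ never increases along an edge. Hence all cycles are loops.

Let $K$ be nontrivial with $\Sigma_K\ne\emptyset$, and let $z_K=y_i$. Take steps $\alpha,\beta$ whose $\Delta$-types differ in $z_K$ alone. Along an ultimately periodic $w\in\Sigma_K^\omega$, use the steps $\Med_A(\mathit{next}_j,\alpha,\beta)$. In this model $\theta_K$ holds at position $0$ iff $w\in K$, and $y_1,\dots,y_{i-1}$ have constant values along the lasso.

Suppose that the operator of $\psi_i$ is $\U$, $\W$ or $\G$. For these constant values and a label in $\Sigma_K$, the unfolding of $\str A\psi_i$ must reduce to $z_K$. So $\psi_i$ stays pending along all of $w$. Thus $K$ is rejecting for $\U$, and accepting for $\W$ and $\G$. For $\G$ we also have $\theta_K\models z_K$, which on lassos gives $\sigma^{-1}K\subseteq K$.

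If the operator is $\G\F$ or $\F\G$, then $\theta_K\equiv z_K$, so $\Sigma_K=\Sigma$. The same model shows that $K$ is $\psi_i$ with $y_1,\dots,y_{i-1}$ replaced by constants.
\end{proof}

\begin{remark}
The language $a\W b$ is accepting and has the universal language as a residual. So $\str A(a\W b)$ is not expressible in \ATLo, which is the theorem on Release in~\cite{LMO08}.

It is not enough that both $\Ex L$ and $\All L$ be expressible in \CTL. Let $L=\neg c\U(\neg c\wedge a\wedge\X c)$, which says that the first $c$ exists and is immediately preceded by $a$. Then
\[
\Ex L\equiv\Ex\bigl(\neg c\U(\neg c\wedge a\wedge\Ex\X c)\bigr),\qquad
\All L\equiv\neg c\wedge\All\F c\wedge\neg\Ex\bigl(\neg c\U(\neg c\wedge\neg a\wedge\Ex\X c)\bigr).
\]
But the residuals $L$ and $c\vee L$ form a cycle. So for proper $A$, the formula $\str AL$ is not even expressible in \EATL.
\end{remark}

\section{Complexity of expressibility}\label{s-cplx}

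\subsection{Expressibility in \ATL{} and \ATLo}

\begin{proposition}\label{pr-easy}
Expressibility of a proper \AMC{} formula in \ATL, or in \ATLo, is in \EXP.
\end{proposition}

\begin{proof}
Start with $C=\emptyset$. As long as possible, add to $C$ an atom $z=\nx A\theta$ of $\At(\varphi)$ such that $\theta$ is equivalent to $\str A(\chi\U\chi')$ or to $\str A(\chi\W\chi')$, for some Boolean combinations $\chi,\chi'$ of $\AP\cup C$. For \ATLo, also require $\theta\models z$ in the second case. Finally, accept iff $\varphi$ is equivalent to a Boolean combination of $\AP\cup C$.

These conditions are monotone in $C$. So the algorithm is correct, by Theorem~\ref{th-sub} and~\eqref{eq-G}. The final test takes exponentially many satisfiability checks of polynomial size. It remains to implement the test for $z$.

Let $\go$ be the set of letters $(\sigma,c)$ that are compatible with both $\theta$ and $\neg\theta$. Let $\win$ be the set of letters compatible only with $\theta$. If $\theta$ has one of the two required forms, then
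\[
\go\models\chi\wedge\neg\chi',\qquad \chi'\models\win,\qquad \win\models\theta,\qquad\theta\models\go\vee\win .
\]
So $\theta$ and $z$ agree on $\go$, and we may replace $\chi,\chi'$ by $\go,\win$.

We first check that $\theta$ and $z$ agree on $\go$, again with exponentially many small queries. If they do, $\theta$ is a fixpoint of $Z\mapsto\win\vee(\go\wedge\nx AZ)$. It is the least fixpoint iff no nonempty set can be removed from it so as to leave a pre-fixpoint, that is, iff
\[
\nu Z.\ \theta\wedge\go\wedge[A](\neg\theta\vee Z)
\]
is unsatisfiable. Dually, it is the greatest fixpoint iff $\nu Z.\ \neg\theta\wedge\go\wedge\nx A(\theta\vee Z)$ is unsatisfiable.

The formula $\go$ may be exponentially large. In the first test we replace it by
\[
\Ex\X(q\wedge\neg\theta)\wedge\bigwedge_{y\in\AP\cup C}\bigl(y\to\All\X(q\to y)\bigr)\wedge\bigl(\neg y\to\All\X(q\to\neg y)\bigr),
\]
where $q$ is a fresh proposition. Together with $\theta$, this formula implies $\go$.

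Conversely, take a model of the original test, with set of locations $S$ and with $q$ false everywhere. For each $a\in\go$, add by disjoint union a model with a location $s_a$ that has letter $a$ and satisfies $q\wedge\neg\theta$. By Lemma~\ref{le-pauly}, the step of each $s\in S$ with letter $a\in\go$ is induced by a game with set of outcomes $S\cup\{s_a\}$. In the resulting CGS, the replacement formula holds at all these locations. So the replacement preserves satisfiability.

The second test is handled in the same way, with $\theta$ in place of $\neg\theta$. Both tests are now \AMC{} satisfiability checks of polynomial size.
\end{proof}

\begin{proposition}\label{pr-hard}
When the agents are part of the input, expressibility of a proper \AMC{} formula is \EXP-hard for each of the four logics.
\end{proposition}

\begin{proof}
We reduce from satisfiability, on serial Kripke structures, of formulas $b_0\wedge\All\G\psi$. Here $\psi$ is a positive Boolean combination of literals, of formulas $\All\X b_1,\dots,\All\X b_m$ and of formulas $\Ex\X b$, and all the $b$'s are propositional. This problem is \EXP-hard by the encoding of alternating machines in~\cite{FL79}, after naming subformulas by propositions.

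Use the agents $0,\dots,m+1$. Obtain $\psi'$ from $\psi$ by replacing $\All\X b_i$ with $\nx ib_i$, and $\Ex\X b$ with $\nx0b$. Let $\varphi_0=b_0\wedge\str{m+1}\G\psi'$.

A Kripke model of $b_0\wedge\All\G\psi$ gives a model of $\varphi_0$, in which agent $0$ picks the successor. Conversely, take a model of $\varphi_0$ and keep the locations that satisfy $\str{m+1}\G\psi'$. Draw an edge from $s$ to $s'$ when $s'$ satisfies every $b_i$ such that $s\models\nx ib_i$. Sets forced by distinct agents have a common element. So every location has a successor, each true $\nx0b$ has a witness, and $\psi$ holds everywhere. Thus the two formulas are equisatisfiable.

Let $a,q$ be fresh propositions, let $\eta=\nu Z.\,a\wedge\nx0\nx0Z$, and put
\[
\varphi=\nx0(q\wedge\varphi_0)\wedge\nx0(\neg q\wedge\eta).
\]
If $\varphi_0$ is unsatisfiable, then $\varphi\equiv\bot$.

Otherwise the first conjunct is compatible with both values of the second. By Lemma~\ref{le-path}, flipping the second atom alone can change $\varphi$. If $\varphi$ were expressible in \ATLs, this atom would be one of the $y_i$ in Theorem~\ref{th-sub}. So $\neg q\wedge\eta$ would be expressible too. On words, this would define in \LTL{} the property that $a$ holds at all even positions, which is impossible~\cite{Wol83}.

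So $\varphi$ is expressible iff $\varphi_0$ is unsatisfiable.
\end{proof}

Propositions~\ref{pr-easy} and~\ref{pr-hard} give:

\begin{theorem}\label{th-exp}
When the agents are part of the input, expressibility of a proper \AMC{} formula in \ATL{} is \EXP-complete. The same holds for \ATLo.
\end{theorem}

\subsection{Size of the translation}

A formula is \emph{guarded} if every occurrence of a variable is separated from its binder by a modality. The \emph{DAG-size} of a formula counts shared subformulas once.

\begin{proposition}\label{pr-size}
Let $\varphi$ be a guarded proper \AMC{} formula over $k$ agents. If $\varphi$ is expressible in \ATL, it has an \ATL{} equivalent of DAG-size $|\varphi|^{O(k)}$.
\end{proposition}

\begin{proof}
Let $\Delta=\At(\varphi)$, and work in a model rich for $\Delta$. Call $V\subseteq\Delta$ \emph{independent} if its atoms have pairwise disjoint coalitions. Such a set has at most $k$ elements. Let $\theta_V$ be the conjunction of its bodies.

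A set $T\subseteq\Delta$ is contained in a type iff $\theta_V$ is satisfiable for every independent $V\subseteq T$. Necessity follows from (S2). For sufficiency, let each $D$ force the supersets of the sets $\sem{\theta_V}$, for the independent $V\subseteq T$ whose coalitions lie inside $D$. This defines a step, and its type $\overline T$ is the least type containing $T$. So the existence of $\overline T$, and $\overline T$ itself, are computed from $T$ by Boolean circuits of size $|\varphi|^{O(k)}$.

By guardedness, each formula of the closure is computed from the label and the type by a circuit of linear size. Consider an atom $z=\nx A\theta$ added to $C$ in Proposition~\ref{pr-easy}. For a fixed letter $(\sigma,c)$, the value of $\theta$ is a monotone function of $z$. So $\win$ holds iff $\theta$ holds at $(\sigma,\overline c)$. Outside $\win$, the letter is in $\go$ iff $\overline{c\cup\{z\}}$ exists, has $C$-type $c$, and makes $\theta$ true with label $\sigma$.

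Finally, for the last value of $C$, the value of $\varphi$ on $(\sigma,c)$ is its value at $(\sigma,\overline c)$. The translation consists of $O(|\varphi|)$ such circuits and $O(|\varphi|)$ modalities.
\end{proof}

\subsection{Beyond \ATL}

\begin{theorem}\label{th-dec}
For each of \ATLo, \ATL, \EATL{} and \ATLs, it is decidable whether a given proper \AMC{} or \ATLs{} formula is expressible in that logic. If it is, a translation can be computed.
\end{theorem}

\begin{proof}
Translate the input into a proper \AMC{} formula $\varphi$. For the first three logics, Theorem~\ref{th-sub} leaves finitely many candidate translations, up to Boolean equivalence of the arguments. We test each of them for equivalence with $\varphi$.

For \ATLs, we need a finite list containing the languages $L_z$, and we take it from Lemma~\ref{le-word}. View $\theta_z$ as a formula in the closure of $\varphi$. In its evaluation game on $\mathcal M(w)$, a modal position is won by one player at the parameters, or else passes to the next position of $w$. Which case occurs depends only on the modal subformula and on the current letter.

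So $L_z$ is defined by a linear-time $\mu$-calculus formula obtained from $\theta_z$ by replacing each subformula $\nx D\xi$ with $B\vee(B'\wedge\X\xi)$, for suitable sets of letters $B,B'$. There are finitely many such formulas for each $C\subseteq\At(\varphi)$. For each of them we can decide whether its language is definable in \LTL, and compute a definition if so~\cite{DG08}. This again leaves finitely many candidate translations to test.
\end{proof}

\section{Conclusion}

For formulas without path quantifiers, over concurrent game structures with perfect information, expressibility is decidable in each of \ATLo, \ATL, \EATL{} and \ATLs. The reason is that a translation never needs an auxiliary strategic property that is missing from the closure of the input.

Several questions remain. We have not determined the exact complexity for the targets \EATL{} and \ATLs, for \ATLs{} inputs, or for a fixed number of agents. Our operations on steps also use concurrency in an essential way, so the results do not cover equivalence over turn-based structures only.

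\end{document}
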